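# Fully Local Blind Source Separation with Polynomial Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work shows that one layer of nonlinear neurons, trained online with local rules, solves independent component analysis from every initialization with polynomially many samples. The network has noisy Hebbian feedforward synapses and anti-Hebbian lateral synapses. It sees one unwhitened sample per step and stores only its weights. Two scenarios are treated. In the first, the inputs follow any bounded distribution with nonsingular second moment. We prove that the network spends most of its time at approximate second-order stationary points of its similarity matching cost. In the second, the inputs are an unknown invertible mixture of independent sources whose kurtoses share a sign. We prove that, with high probability, a weakly nonlinear network locks onto one ordering of the sources after polynomially many steps and then converges with mean square error of order $1/t$. For symmetric sources the limit separates them exactly. The analysis rests on a device from primal-dual policy evaluation: a large enough ratio of step-sizes makes a saddle-point matrix diagonalizable with real eigenvalues. We show that one explicit ratio achieves this at every state of the nonlinear network, which allows the unstable part of the dynamics to be isolated and measured.

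## I. Introduction

A blind source separation algorithm observes mixtures $x=As$ of independent signals and must recover the signals without knowing $A$. The problem, also known as independent component analysis (ICA), began as a question about neural circuits [2]. A circuit must learn *locally*: a synapse may use only its own weight and the signals at the two neurons that it connects. Local networks for ICA and sparse coding have been proposed for more than thirty years [2], [3]. This work asks whether such a network provably finds the sources, from an arbitrary start and with polynomially many samples. We answer affirmatively, by way of two scenarios.

In the first scenario the data follow no generative model. Local learning is then a stochastic descent-ascent recursion, and the question is whether it avoids both cycles and unstable equilibria in polynomial time.

In the second scenario the data follow the ICA model. The question is then whether every stable state separates the sources, and whether the network stays in such a state.

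### A. Related Work

Without the locality constraint, ICA has polynomial-time algorithms [4], [5]. Online guarantees are known for one component of whitened data [6], and for all components of whitened data through noisy projected gradient descent [7]. These methods rely on whitening, normalization or other operations on whole weight vectors.

Local rules for source separation include [2], [8]–[11]. They are supported by characterizations of their optima, local stability calculations and experiments. We know of no proof that any of them separates an arbitrary number of sources in polynomial time. The neural algorithm of [12] does have a polynomial guarantee, and it allows overcomplete dictionaries. It requires incoherence, strong sparsity and a separate initialization procedure.

The network studied here belongs to the similarity matching family, and its ingredients are known. The min-max derivation is from [13], general monotone activations are from [14], the term that replaces whitening appears in [11], and synaptic noise is studied in [15]. Global results for this family concern *linear* neurons and the averaged differential equation. The work [16] treats separated time scales, subject to two conjectures, and [17] treats equal time scales. The latter leaves online rates and nonlinear networks to future work. Online rates are known for a single linear neuron [18]. For nonlinear networks, [19] points out that the recursion has no general convergence guarantee.

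Our main tool comes from the work of Cassano, Yuan and Sayed [1] on decentralized policy evaluation. Their cost contains the inverse of an averaged matrix, which they remove by conjugation so that each agent can work with local data. They then take the dual step-size large relative to the primal one. This makes the constant iteration matrix diagonalizable with real eigenvalues (see also [20]–[22]). We carry that argument to a nonconvex problem whose iteration matrix depends on the state.

Three further ideas are borrowed. Energy functions that combine a saddle function with squared velocities go back to [23] (see also [24]). Escape from unstable points through noise follows [25], [7]. It was studied for descent-ascent in [26], under global smoothness bounds that also enter the step-size ratio. Finally, the landscape of fourth powers on the orthogonal group was raised in [27]. We recall a recent preprint that settles the exact, unweighted case by pivoting on a largest entry. We cannot supply its reference, and we claim no credit for that device. Lemma 5 proves the weighted, quantitative version needed here.

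### B. Contribution

We prove two results. Theorem 1 is a polynomial-time second-order guarantee for the online nonlinear network. Its condition on the step-size ratio involves only the largest eigenvalue of the input second moment. Theorem 2 shows that the same network solves ICA. It needs no whitening, deflation, mini-batches or warm start, and the kurtoses may be equal. To our knowledge, this is the first global polynomial sample bound for a local ICA network.

The results have limits. The polynomials have large degree, which we did not optimize. The samples are bounded and independent, the activations are smooth, and the activity settles before each weight update. Theorem 2 also needs kurtoses of one sign and a weak nonlinearity.

### C. Notation and Paper Outline

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm. Scalar functions act on vectors entrywise. $\mathbb E_t$ is the expectation given the history before step $t$.

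The letter $C$ denotes a number, at least one and possibly different at each occurrence, that is bounded by a universal polynomial in
$$n,\ k,\ R,\ L,\ \alpha,\ (\alpha-\beta)^{-1},\ \lambda_{\min}(\Sigma)^{-1},\ \nu^{-1},\ \|W_0\|,\ \|M_0\|,$$
and, for the results of Section IV, $\gamma^{-1}$. These parameters are defined below. The number $C$ never depends on $\epsilon,\delta,\eta,T$ or $t$. A term $O(a)$ has norm at most $Ca$.

Section II introduces the network and its cost. Section III derives the algorithm and treats the first scenario. Section IV treats source separation, and Section V gives examples.

## II. Problem Setting

### A. Inputs and Neurons

**Assumption 1.** The inputs $x_t\in\mathbb R^n$ are i.i.d., $\|x_t\|\le R$, and $\Sigma=\mathbb E\,xx^T$ is positive definite. We set $\beta=\lambda_{\max}(\Sigma)/2$.

The network has $k$ neurons. Its state is $z=(W,M)$, where $W\in\mathbb R^{k\times n}$ holds the feedforward weights and the symmetric matrix $M\succeq0$ holds the lateral weights. On input $x$ the activity follows $\dot y=Wx-My-\varphi(y)$ and settles at the solution of
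$$My+\varphi(y)=Wx.\tag{1}$$
The activation function is therefore $\varphi^{-1}$.

**Assumption 2.** The function $\varphi$ is $C^5$, with $\varphi(0)=0$, $\varphi'\ge1/2$ and $|\varphi^{(j)}|\le L$ for $1\le j\le5$.

We define $r(y)=\sum_i\int_0^{y_i}\varphi(v)\,dv\ge0$ and $D_\varphi=\operatorname{diag}(\varphi'(y))$.

### B. Definition of Cost Function

A *response* is a bounded measurable map $x\mapsto y(x)\in\mathbb R^k$. Its correlations are $S=\mathbb E\,yy^T$ and $Y=\mathbb E\,yx^T$. The similarity matching cost is
$$Q(y)=\tfrac14\|S\|^2-\operatorname{Tr}(Y\Sigma^{-1}Y^T)+\mathbb E\,r(y).\tag{2}$$
Up to a constant, the first two terms equal $\frac14\mathbb E\big(y(x)^Ty(x')-2x^T\Sigma^{-1}x'\big)^2$, where $x'$ is an independent copy of $x$.

For another response $d$, let $S_d=\mathbb E(dy^T+yd^T)$ and $Y_d=\mathbb E\,dx^T$. The first variation of $Q$ along $d$ is $\mathbb E\,d^T\nabla Q$. Direct expansion gives
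$$\nabla Q=Sy-2Y\Sigma^{-1}x+\varphi(y),\tag{3}$$
$$D^2Q[d,d]=\tfrac12\|S_d\|^2-2\operatorname{Tr}(Y_d\Sigma^{-1}Y_d^T)+\mathbb E\,d^T(S+D_\varphi)d.\tag{4}$$

### C. Optimization Problem

Cost (2) is nonlinear in three averages, so its gradient cannot be estimated from one sample. As in [1], [13], we use conjugate representations:
$$-\operatorname{Tr}(Y\Sigma^{-1}Y^T)=\min_W\Big\{\tfrac14\operatorname{Tr}(W\Sigma W^T)-\langle W,Y\rangle\Big\},$$
$$\tfrac14\|S\|^2=\max_M\Big\{\tfrac12\langle M,S\rangle-\tfrac14\|M\|^2\Big\}.$$
Minimizing over the response for fixed $(W,M)$ gives (1) and the saddle function
$$f(z)=\tfrac14\operatorname{Tr}(W\Sigma W^T)-\tfrac14\|M\|^2-\mathbb E\max_y\Big\{y^TWx-\tfrac12y^TMy-r(y)\Big\}.\tag{5}$$
From now on $y$, $S$ and $Y$ refer to the response (1) at the current state.

We equip states with the inner product whose norm is $\|z\|^2=\|W\|^2+\|M\|^2/(2\alpha)$, where $\alpha>0$ will be the step-size ratio. Gradients, Hessians and adjoints refer to this inner product. We define $J(W,M)=(W,-M)$ and
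$$g(z)=(g_W,g_M)=\big(Y-\tfrac12W\Sigma,\ \alpha(S-M)\big).\tag{6}$$

**Lemma 1.** *On any set $\{M\succeq0,\ \|z\|\le C\}$, the response $y$, the function $f$ and their derivatives in $z$ up to order four are $O(1)$. At every state, $g=-J\nabla f$, and for $\Delta=(\Delta_W,\Delta_M)$,*
$$\begin{aligned}D^2f[\Delta,\Delta]={}&\tfrac12\operatorname{Tr}(\Delta_W\Sigma\Delta_W^T)-\tfrac12\|\Delta_M\|^2\\&-\max_d\,\mathbb E\big\{2d^T(\Delta_Wx-\Delta_My)-d^T(M+D_\varphi)d\big\},\end{aligned}\tag{7}$$
*where the maximum is over responses.*

*Proof.* See Appendix A. ∎

## III. Learning with Local Updates

### A. Algorithm Derivation

Replacing the averages in (6) by one sample gives descent in $W$ and ascent in $M$. We let the feedforward synapses fluctuate.

**Assumption 3.** The matrices $N_t$ are i.i.d., have zero mean and are independent of the inputs. They satisfy $\|N_t\|\le R$ and $\mathbb E\langle Z,N_t\rangle^2\ge\nu^2\|Z\|^2$ for all $Z$.

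Independent values $\pm\nu$ at the synapses qualify, after enlarging $R$ if necessary.

> **Algorithm 1: Hebbian/anti-Hebbian learning**
>
> **Initialize:** any $W_0$ and any $M_0\succeq0$. Fix an integer $T$ and let $\mu_t=T^{3/7}/(T+t)$.
>
> **For** $t=0,1,2,\ldots$: let $y_t$ solve $M_ty_t+\varphi(y_t)=W_tx_t$, and set
> $$W_{t+1}=W_t+\mu_t\big[(y_t-\tfrac12W_tx_t)x_t^T+N_t\big],$$
> $$M_{t+1}=M_t+\alpha\mu_t\,(y_ty_t^T-M_t).$$

The update of $W_{ij}$ uses input $j$, the output of neuron $i$, and that neuron's feedforward current $(Wx)_i$. The update of $M_{ij}$ uses the two outputs. Both are local. We always take $T$ large enough that $\alpha\mu_0\le1$, so $M_t\succeq0$ for all $t$.

**Remark 1.** If $\Sigma=I$, the term $W_tx_tx_t^T/2$ may be replaced by $W_t/2$. This is the classical Hebbian rule with weight decay. The mean update is still (6), and all proofs below apply.

### B. Convergence

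We impose the step-size condition
$$\alpha>\beta,\tag{8}$$
and set $c=(\alpha+\beta)/2$ and $\theta=(\alpha-\beta)/2$. We also define
$$H(z)=cJ-\nabla^2f(z),\qquad \Phi(z)=cf(z)-\tfrac12\langle g(z),Jg(z)\rangle.\tag{9}$$
The next lemma is the state-dependent counterpart of the diagonalization in [1].

**Lemma 2.** *Under (8), the following hold at every state.*

*(a) $H\succeq\theta I$, and the Jacobian $Dg$ is similar to a symmetric operator:*
$$H^{1/2}\,Dg\,H^{-1/2}=K:=H^{1/2}JH^{1/2}-cI.\tag{10}$$

*(b) $\nabla\Phi=-Hg$.*

*(c) $cQ(y)+\|g\|^2/C\le\Phi\le cQ(y)+C\|g\|^2$. Moreover $\Phi\ge-ck$, and $\Phi(z)\le C$ implies $\|z\|\le C$.*

*Proof.* See Appendix B. ∎

The eigenvalues of $Dg$ are thus real everywhere. We call a state **$\epsilon$-stable** if $\|g\|\le\epsilon$ and $\lambda_{\max}(K)\le\epsilon$. Such a state gives an approximate second-order stationary point of $Q$ among all responses.

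**Lemma 3.** *If $z$ is $\epsilon$-stable and $\|z\|\le C$, then $\|\nabla Q\|\le C\epsilon$ almost surely, and $D^2Q[d,d]\ge-C\epsilon\,\mathbb E\|d\|^2$ for every response $d$.*

*Proof.* See Appendix C. ∎

**Theorem 1.** *Let Assumptions 1–3 and (8) hold. Let $\epsilon,\delta\in(0,1)$ and $T\ge C(\delta^2\epsilon^8)^{-7}$. From every initialization, with probability at least $1-\delta$, Algorithm 1 satisfies:*

*(a) $\Phi(z_t)\le\Phi(z_{t'})+\epsilon$ for all $t'\le t$, and in particular $\sup_t\|z_t\|\le C$;*

*(b) at least $(1-\delta)T$ of the states $z_0,\ldots,z_{T-1}$ are $\epsilon$-stable.*

*Proof.* Write $z_{t+1}=z_t+\mu_t(g(z_t)+\xi_t)$, where $\mathbb E_t\xi_t=0$, and put $\mu=\mu_0=T^{-4/7}$. The step-sizes satisfy
$$\mu/2\le\mu_t\le\mu\ \ (t\le T),\qquad \sum_{t\ge0}\mu_t^2\le2T^{-1/7},\qquad T\mu^{3/2}=T^{1/7}.\tag{11}$$
Whenever $\|z_t\|\le C$, both $g(z_t)$ and $\xi_t$ are $O(1)$. Taylor's theorem and Lemma 2 then give
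$$\Phi(z_{t+1})\le\Phi(z_t)-\theta\mu_t\|g(z_t)\|^2+\mu_t\langle\nabla\Phi(z_t),\xi_t\rangle+C\mu_t^2.\tag{12}$$

Let $\tau$ be the first time that $\Phi(z_t)>\Phi(z_0)+1$. By Lemma 2(c), $\|z_t\|\le C$ for $t<\tau$, and hence also for $t=\tau$. The martingale
$$m_t=\sum_{i<\min(t,\tau)}\mu_i\langle\nabla\Phi(z_i),\xi_i\rangle$$
has second moment at most $CT^{-1/7}$. By Doob's inequality, $\sup_t|m_t|\le\epsilon/4$ except with probability $CT^{-1/7}/\epsilon^2\le\delta/2$. On this event, summing (12) gives
$$\Phi(z_t)\le\Phi(z_{t'})+\epsilon/2+CT^{-1/7}\le\Phi(z_{t'})+\epsilon\qquad(t'\le t\le\tau).$$
Taking $t'=0$ shows that $\tau=\infty$, which proves (a).

The function $\Phi$ stops decreasing near unstable equilibria, so (b) requires a second measure of progress. Because $K$ is symmetric, we can apply a scalar cutoff to it and extract the unstable part of the velocity. Define
$$p(\lambda)=\max\{\lambda-\epsilon/2,0\}^3,\qquad u(z)=p(K)H^{1/2}g,\qquad \ell(w)=\sqrt{\|w\|^2+\mu}.$$

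**Lemma 4.** *There is $C_1\le C$ such that, for $t<\min(T,\tau)$,*
$$\mathbb E_t\,\ell(u(z_{t+1}))-\ell(u(z_t))\ge\frac{\epsilon^8\mu^{3/2}}{C_1}\,\mathbb I_t-C_1\big(\mu\|g(z_t)\|^2+\mu^2\big),$$
*where $\mathbb I_t$ is the indicator that $\lambda_{\max}(K(z_t))>\epsilon$ and $\|g(z_t)\|\le\epsilon^4/C_1$.*

*Proof.* See Appendix D. ∎

We may take $C_1\ge1$. Let $\Psi=\Phi-\frac{\theta}{4C_1}\ell(u)$. For $t<\min(T,\tau)$, (12) and Lemma 4 give
$$\mathbb E_t\Psi(z_{t+1})-\Psi(z_t)\le C\mu^2-\frac\theta4\mu\|g(z_t)\|^2-\frac{\theta\epsilon^8\mu^{3/2}}{4C_1^2}\,\mathbb I_t.\tag{13}$$
If $z_t$ is not $\epsilon$-stable, then either $\mathbb I_t=1$ or $\|g(z_t)\|>\epsilon^4/C_1$. In both cases the last two terms of (13) sum to at most $-\epsilon^8\mu^{3/2}/C$.

Let $T_{\rm bad}$ count such times before $\min(T,\tau)$. We have $|\Psi(z_t)|\le C$ up to time $\tau$, and $T\mu^2\le1$. Summing (13) therefore gives $\epsilon^8\mu^{3/2}\,\mathbb E\,T_{\rm bad}\le C$. By (11) and Markov's inequality,
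$$\mathbb P(T_{\rm bad}>\delta T)\le\frac{C}{\delta\epsilon^8T^{1/7}}\le\frac\delta2.$$
A union bound with the event in (a) completes the proof. ∎

Condition (8) does not involve the activation, the number of neurons or the initialization. The reason is that the nonlinearity enters (5) only through a maximum of affine functions of $z$, and the curvature of such a term can only increase $H$.

## IV. Blind Source Separation

We now show that, under the ICA model, stable states separate the sources.

**Assumption 4.** The inputs are $x=As$, where $n=k$ and $A$ is invertible. The entries of $s$ are independent, with zero mean, unit variance and kurtoses $\kappa_j=\mathbb E s_j^4-3$. The neurons use
$$\varphi(v)=\psi(\sqrt\eta\,v)/\sqrt\eta,\qquad 0<\eta<1,$$
where $\psi$ is odd, satisfies Assumption 2 and has $\psi'(0)=1$. With $\chi=\psi'''(0)/6$, we require $\gamma_j:=-\chi\kappa_j\ge\gamma>0$ for all $j$.

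Then $\varphi$ satisfies Assumption 2 with the same $L$ for every $\eta$. Also $\Sigma=AA^T$, so $\|s\|\le C$ and $\gamma_j\le C$.

**Remark 2.** Rescaling $y$ and $W$ by $\sqrt\eta$ gives a network with the fixed activation $\psi^{-1}$, whose lateral rule drives $M$ toward $yy^T/\eta$. A small $\eta$ therefore amounts to strong lateral inhibition.

Let $V=WA/2$, so that $Wx=2Vs$. The sources are separated when $V$ is a signed permutation matrix, up to the scale of its rows.

**Theorem 2.** *Let Assumptions 1–4 and (8) hold. Let $\eta\le1/C$, $\delta\in(0,1)$ and $T\ge C(\delta^2\eta^{16})^{-7}$. For each signed permutation $P$ there is an equilibrium $z_P^\star$ with $\|V_P^\star-P\|\le C\eta$. From every initialization, there is an event $\mathcal A$ of probability at least $1-\delta$ on which the following hold for one (random) $P$.*

*(a) For all $t\ge T$, $\ \|V_t-P\|+\|y_t-Ps_t\|\le C\eta^{1/8}$.*

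*(b) $z_t\to z_P^\star$ almost surely, and for all $t\ge T$,*
$$\mathbb E\big[\|z_t-z_P^\star\|^2\,\mathbb I_{\mathcal A}\big]\le\frac{CT}{\eta^2t}.$$

*If every source is symmetric, then $V_P^\star$ is exactly a positive diagonal matrix times $P$, and $M_P^\star$ is diagonal.*

For symmetric sources, a single inverse-polynomial value of $\eta$ thus gives any desired accuracy.

*Proof.* Write $r(y)=\frac12\|y\|^2+\eta r_1(y)$ and $X=\mathbb E\,ys^T$. Since $\psi$ is odd, Taylor's theorem gives
$$r_1(y)=\frac\chi4\sum_iy_i^4+O(\eta)\qquad(\|y\|\le C),\tag{14}$$
and the first two derivatives of the error are also $O(\eta)$. We have $\operatorname{Tr}(Y\Sigma^{-1}Y^T)=\|X\|^2$ and $\operatorname{Tr}S-\|X\|^2=\mathbb E\|y-Xs\|^2$. Hence
$$Q(y)=-\frac k4+\frac14\|S-I\|^2+\mathbb E\|y-Xs\|^2+\eta\,\mathbb E\,r_1(y).\tag{15}$$
The two middle terms vanish exactly when $y=Us$ with $U$ orthogonal. The last term chooses among these responses, because
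$$\frac\chi4\,\mathbb E\sum_i(Us)_i^4=\frac{3k\chi}4-\frac14\Gamma(U),\qquad \Gamma(U):=\sum_{i,j}\gamma_jU_{ij}^4.\tag{16}$$
The function $\Gamma$ has no spurious approximate maxima.

**Lemma 5.** *Let $U$ be orthogonal. Suppose that for every skew-symmetric $\Omega$ with $\|\Omega\|_2\le1$, at $\omega=0$,*
$$\Big|\frac{d}{d\omega}\Gamma(e^{\omega\Omega}U)\Big|\le\zeta,\qquad \frac{d^2}{d\omega^2}\Gamma(e^{\omega\Omega}U)\le\zeta.$$
*Let $\sigma_0=(\zeta/\gamma)^{1/3}$ and $\bar\gamma=\max_j\gamma_j$. If $\sigma_0^2\le\gamma/(4k\bar\gamma)$, then $\|U-P\|\le\sqrt{2k}\,\sigma_0$ for some signed permutation $P$.*

*Proof.* See Appendix E. ∎

To transfer this to the network, let $z_P$ be the state with $V=P$ and $M=I$. We use the norm $|z|^2=\|V\|^2+\|M\|^2$, which is within a factor $C$ of $\|z\|^2$. Let $\Phi_*=cQ(s)$, where $s$ denotes the response $x\mapsto A^{-1}x$, and let
$$\mathcal G=\{z:\ M\succeq0,\ \Phi(z)\le\Phi_*+\eta^{5/4}\}.$$

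**Lemma 6.** *(a) If $z$ is $\eta^2$-stable and $\|z\|\le C$, then $\Phi(z)\le\Phi_*+C\eta^{4/3}$.*

*(b) Every $z_P$ lies in $\mathcal G$ and has response $Ps+O(\eta)$. Every $z\in\mathcal G$ satisfies $|z-z_P|\le C\eta^{1/8}$ for some $P$.*

*Proof.* See Appendix F. ∎

**Lemma 7.** *There is a radius $\varrho\ge1/C$ such that each ball $|z-z_P|\le\varrho$ contains exactly one zero $z_P^\star$ of $g$. This state minimizes $\Phi$ globally, $|z_P^\star-z_P|\le C\eta$, and on the ball*
$$|z-z_P^\star|\le C\|g(z)\|/\eta.\tag{17}$$
*For symmetric sources, $z_P^\star$ has the form stated in the theorem.*

*Proof.* See Appendix G. ∎

Let $\mathcal A$ be the event of Theorem 1 with $\epsilon=\eta^2$. On $\mathcal A$, some state before time $T$ is $\eta^2$-stable, and afterwards $\Phi$ never exceeds its value at that state by more than $\eta^2$. Since $C\eta^{4/3}+\eta^2\le\eta^{5/4}$, Lemma 6(a) gives $z_t\in\mathcal G$ for all $t\ge T$.

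By Lemma 6(b), each of these states is within $C\eta^{1/8}$ of some $z_P$. Distinct $z_P$ are at distance at least $2$ and the steps are $O(\mu)$, so $P$ does not change. The response is $C$-Lipschitz in $z$, and (a) follows.

For (b), let $\Phi_{\min}$ be the minimum of $\Phi$. If $\|z\|\le C$, then $z+ag(z)$ is a valid state for $0\le a\le1/\alpha$. Taking $a=1/C$ in Taylor's theorem and using Lemma 2 gives
$$\Phi_{\min}\le\Phi(z+ag(z))\le\Phi(z)-\|g(z)\|^2/C.\tag{18}$$
On $\mathcal G$ we also have $\Phi(z)-\Phi_{\min}\le C|z-z_P^\star|^2$, because $\nabla\Phi(z_P^\star)=0$. With (17) and (18), this yields
$$\Phi-\Phi_{\min}\le C\|g\|^2/\eta^2,\qquad |z-z_P^\star|^2\le C(\Phi-\Phi_{\min})/\eta^2\qquad\text{on }\mathcal G.\tag{19}$$

For $t\ge T$, let $e_t$ equal $\Phi(z_t)-\Phi_{\min}$ if $z_T,\ldots,z_t$ all lie in $\mathcal G$, and zero otherwise. Our choice of $T$ ensures $\eta^2T^{3/7}\ge2C$. By (12) and (19),
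$$\mathbb E_te_{t+1}\le\Big(1-\frac{\eta^2\mu_t}C\Big)e_t+C\mu_t^2\le\Big(1-\frac2{T+t}\Big)e_t+\frac{CT}{(T+t)^2}.$$
Since $e_T\le C$, induction gives $\mathbb E\,e_t\le CT/(T+t)$. The second inequality in (19) then gives the stated rate.

Finally, $e_t+C\sum_{i\ge t}\mu_i^2$ is a nonnegative supermartingale, so it converges almost surely. By Fatou's lemma its limit is zero. Hence $z_t\to z_P^\star$ on $\mathcal A$. ∎

**Remark 3.** Exact unmixing is also available for skewed sources. Training on $(x_{2t}-x_{2t+1})/\sqrt2$ preserves $A$, makes the sources symmetric and halves their kurtoses.

## V. Examples

### A. Example I: Sparse Coding

Let each $s_j$ equal $\pm q^{-1/2}$ with probability $q/2$ each, and zero otherwise, for a fixed $q<1/3$. Then $\kappa_j=1/q-3>0$. The choice $\psi(v)=(v+\tanh v)/2$ has $\chi=-1/6$ and satisfies Assumption 4.

By Theorem 2, the network learns the inverse of any invertible dictionary, up to the order, signs and scales of its rows. A constant fraction of the coefficients may be active, the dictionary need not be incoherent, and the weights may start at zero.

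### B. Example II: Sigmoidal Neurons

Let the sources be uniform, so that every $\kappa_j$ equals $-6/5$. Methods that distinguish sources by their kurtoses, such as the one underlying [10], do not apply.

Take $\psi=\operatorname{artanh}$ on $[-1/2,1/2]$, with any odd extension that satisfies Assumption 2. Then $\chi=1/3$ and $\gamma=2/5$. On $\mathcal A$ we have $\|\sqrt\eta\,y_t\|\le C\sqrt\eta\le1/2$ for all $t$, so the extension is never used. By Remark 2, Theorem 2 applies to ordinary $\tanh$ neurons with strong lateral inhibition.

### C. Role of the Assumptions

Without synaptic noise, $W_0=0$ gives $W_t=0$ forever. Some perturbation is therefore needed for a guarantee from every initialization.

The sign condition also has a visible role. For $k=2$ and a rotation by $\omega$, we have $\Gamma=(\gamma_1+\gamma_2)(\cos^4\omega+\sin^4\omega)$. If $\gamma_1+\gamma_2<0$, this is largest when the two sources are mixed equally.

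## Appendix A: Proof of Lemma 1

For $M\succ-I/4$ we have $M+D_\varphi\succeq I/4$. The maximand in (5) is therefore strongly concave, and its unique maximizer solves (1). Multiplying (1) by $y^T$ gives $\|y\|\le4\|Wx\|$.

By the implicit function theorem, $y$ is $C^5$ in $z$, with
$$Dy[\Delta]=(M+D_\varphi)^{-1}w,\qquad w=\Delta_Wx-\Delta_My.\tag{20}$$
Higher derivatives are polynomials in this inverse, $x$, $y$ and the derivatives of $\varphi$. They are thus $O(1)$ when $\|z\|\le C$.

The derivative of the maximum in (5) along $\Delta$ is $y^T\Delta_Wx-\frac12y^T\Delta_My$. This gives the bounds on $f$ and the formula $\nabla f=(-g_W,g_M)$. A second differentiation gives $w^T(M+D_\varphi)^{-1}w$, which is the maximum over $d$ of $2d^Tw-d^T(M+D_\varphi)d$. This proves (7). ∎

## Appendix B: Proof of Lemma 2

(a) The maximum in (7) is nonnegative, as $d=0$ shows. Hence
$$\langle\Delta,H\Delta\rangle\ge(c-\beta)\|\Delta_W\|^2+(\alpha-c)\frac{\|\Delta_M\|^2}{2\alpha}=\theta\|\Delta\|^2.$$
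Since $J^2=I$, we have $Dg=-J\nabla^2f=JH-cI$, which gives (10).

(b) Using $\nabla f=-Jg$ and $(Dg)^T=HJ-cI$, we obtain
$$\nabla\Phi=-cJg-(HJ-cI)Jg=-Hg.$$

(c) Completing the squares in (5) gives
$$f=Q(y)+\operatorname{Tr}(g_W\Sigma^{-1}g_W^T)-\tfrac14\|S-M\|^2.$$
Therefore
$$\Phi=cQ(y)+\operatorname{Tr}\big(g_W(c\Sigma^{-1}-\tfrac12I)g_W^T\big)+\tfrac\theta4\|S-M\|^2.$$
The two-sided bound follows from $c\Sigma^{-1}-\frac12I\succeq\frac\theta{2\beta}I$.

Next, $\operatorname{Tr}S-\operatorname{Tr}(Y\Sigma^{-1}Y^T)=\mathbb E\|y-Y\Sigma^{-1}x\|^2\ge0$. Since $r\ge0$, this gives $Q\ge\frac14\|S-2I\|^2-k$. An upper bound on $\Phi$ thus bounds $S$, $Y$ and $g$. By (6), it also bounds $W$ and $M$. ∎

## Appendix C: Proof of Lemma 3

Substituting (1) into (3) gives $\nabla Q=(S-M)y-2g_W\Sigma^{-1}x=O(\epsilon)$.

By Sylvester's law of inertia, $K+cI=H^{1/2}JH^{1/2}$ has exactly $kn$ positive eigenvalues. Each is at most $c+\epsilon$. Let $v$ lie in the span of their eigenvectors, and put $\Delta=H^{-1/2}v$. Then
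$$\langle\Delta,J\Delta\rangle=\langle v,(K+cI)^{-1}v\rangle\ge\frac{\|v\|^2}{c+\epsilon}=\frac{\langle\Delta,H\Delta\rangle}{c+\epsilon}.$$
In particular, $v\ne0$ implies $\Delta_W\ne0$. By counting dimensions, every $k\times n$ matrix is the first component of one such $\Delta$. Moreover,
$$D^2f[\Delta,\Delta]=c\langle\Delta,J\Delta\rangle-\langle\Delta,H\Delta\rangle\ge-\epsilon\langle\Delta,J\Delta\rangle\ge-\epsilon\|\Delta_W\|^2.\tag{21}$$

Given a response $d$, choose such a $\Delta$ with $\Delta_W=2Y_d\Sigma^{-1}$. Insert $d$ into the maximum in (7), and use $\langle\Delta_M,S_d\rangle-\frac12\|\Delta_M\|^2\le\frac12\|S_d\|^2$. Comparison with (4) gives
$$D^2f[\Delta,\Delta]\le D^2Q[d,d]+\mathbb E\,d^T(M-S)d.$$
Since $M-S=O(\epsilon)$ and $\|\Delta_W\|^2\le C\,\mathbb E\|d\|^2$, the claim follows from (21). ∎

## Appendix D: Proof of Lemma 4

We use the Daleckii–Krein theorem [28]. It states that a $C^2$ scalar function on an open interval induces a $C^2$ map on symmetric matrices with spectrum in that interval. In an eigenbasis, the first two derivatives of this map have the divided differences of the function as coefficients. They are therefore bounded by a polynomial in the dimension times the suprema of the first two scalar derivatives.

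The spectrum of $H$ lies in $[\theta,C]$. Applying the theorem to the square root and to $p$, and using Lemma 1, shows that $p(K)H^{1/2}$, $u$ and their first two derivatives are $O(1)$.

Below, all quantities are evaluated at $z_t$. By the product rule and (10),
$$Du[\Delta]=Kp(K)H^{1/2}\Delta+O(\|g\|\,\|\Delta\|).\tag{22}$$
In particular, $Du[g]=Ku+O(\|g\|^2)$. Hence
$$u(z_{t+1})=u+w+O(\mu\|g\|^2+\mu^2),\qquad w=\mu_t\big(Ku+Du[\xi_t]\big).$$
The function $\ell$ is $1$-Lipschitz, so the remainder accounts for the negative term in the lemma.

It remains to study $\ell(u+w)$. For $T\ge C$ we have $\|w\|\le C\mu\le\sqrt\mu$, so $\ell\le2\ell(u)$ on the segment from $u$ to $u+w$. Also $\nabla^2\ell\succeq\mu\ell^{-3}I$. Taylor's theorem and $\mathbb E_t\xi_t=0$ give
$$\mathbb E_t\ell(u+w)-\ell(u)\ge\frac{\mu_t\langle u,Ku\rangle}{\ell(u)}+\frac{\mu\mu_t^2\,\mathbb E_t\|Du[\xi_t]\|^2}{16\,\ell(u)^3}.\tag{23}$$
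Since $u$ lies in the range of $p(K)$, we have $\langle u,Ku\rangle\ge\epsilon\|u\|^2/2$. Both terms in (23) are thus nonnegative, which settles the case $\mathbb I_t=0$.

Now let $\mathbb I_t=1$, and let $e$ be a unit eigenvector of $K$ with eigenvalue $\lambda>\epsilon$. This direction has a substantial feedforward component:
$$\|(H^{1/2}e)_W\|^2\ge\langle H^{1/2}e,JH^{1/2}e\rangle=\lambda+c\ge c.$$
By (22), $(Du)^Te=\lambda p(\lambda)H^{1/2}e+O(\|g\|)$, and $\lambda p(\lambda)\ge\epsilon^4/8$. If $C_1$ is large enough, the $W$-component of $(Du)^Te$ therefore has norm at least $\sqrt c\,\epsilon^4/16$.

The noise $\xi_t$ is the sum of $(N_t,0)$ and a conditionally independent centered term. Assumption 3 gives
$$\mathbb E_t\|Du[\xi_t]\|^2\ge\mathbb E_t\langle(Du)^Te,\xi_t\rangle^2\ge\nu^2c\,\epsilon^8/256.$$
If $\|u\|^2\le\mu$, the second term in (23) is at least $\epsilon^8\mu^{3/2}/C$. If $\|u\|^2>\mu$, the first term is at least $\epsilon\mu^{3/2}/6$. Enlarging $C_1$ completes the proof. ∎

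## Appendix E: Proof of Lemma 5

Fix an entry $w=U_{ij}$ with $|w|<1$, and let $\sigma=\sqrt{1-w^2}$. With $e_i$ denoting coordinate vectors, write
$$Ue_j=we_i+\sigma a,\qquad U^Te_i=we_j+\sigma b,$$
where $a\perp e_i$ and $b\perp e_j$ are unit vectors. Then $U^Ta=\sigma e_j-wb$. The matrix $Z=(I-e_ie_i^T-aa^T)U$ vanishes in row $i$ and column $j$. Define
$$U(\omega)=e_i(\cos\omega\,e_j+\sin\omega\,b)^T+a(\sin\omega\,e_j-\cos\omega\,b)^T+Z.$$
This path equals $e^{(\omega-\omega_0)\Omega}U$, where $\omega_0=\arccos w$ and $\Omega=ae_i^T-e_ia^T$.

Along the path, $\Gamma(U(\omega))=q(\cos\omega)$, where
$$q(v)=\gamma_jv^4+B(1-v^2)^2+\sum_{i'\ne i,\ j'\ne j}\gamma_{j'}(Z_{i'j'}-v\,a_{i'}b_{j'})^4,$$
$$B=\gamma_j\sum_{i'}a_{i'}^4+\sum_{j'}\gamma_{j'}b_{j'}^4.$$
The double sum is convex in $v$. At $\omega_0$ we have $\Gamma'=-\sigma q'(w)$ and $\Gamma''=\sigma^2q''(w)-wq'(w)$. Therefore
$$\sigma^3\big[12\gamma_jw^2-4B(1-3w^2)\big]\le\sigma^3q''(w)=\sigma\Gamma''-w\Gamma'\le2\zeta.\tag{24}$$

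Call an entry *large* if its square is at least $1/3$. For a large entry the bracket in (24) is at least $4\gamma$, so $1-w^2\le\sigma_0^2$. This also holds when $|w|=1$. Every other entry in the same row or column then has square at most $\sigma_0^2\le1/4$. In particular, no two large entries share a row or a column.

Suppose there are fewer than $k$ large entries. Let $\mathcal I$ and $\mathcal J$ be the rows and columns that contain none. Choose $(i,j)\in\mathcal I\times\mathcal J$ to maximize $\gamma_jU_{ij}^2$, and call the maximum $m$. Each row in $\mathcal I$ has squared mass at least $1-k\sigma_0^2\ge3/4$ on $\mathcal J$. Hence
$$m\ge\frac{3\gamma}{4k}\ge\bar\gamma\sigma_0^2.$$
It follows that every entry in row $i$ or column $j$ has weighted square at most $m$. Thus $B\le2m/\sigma^2$.

Since $w^2<1/3$, the bracket in (24) is at least $12m-8m(1-3w^2)/(1-w^2)\ge4m$, and $\sigma^3>1/2$. So $\zeta\ge m$, which gives $\sigma_0^3\ge3/(4k)$. This contradicts $\sigma_0^3\le\sigma_0^2\le1/(4k)$.

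There are therefore $k$ large entries. Their positions and signs define $P$, and each column of $U-P$ has squared norm $2(1-|w|)\le2\sigma_0^2$. ∎

## Appendix F: Proof of Lemma 6

(a) We first show that the response is nearly an orthogonal transform of $s$. Since $Y\Sigma^{-1}x=Xs$, Lemma 3 and (3) give $(S+I)y=2Xs+O(\eta)$ almost surely. With $F=2(S+I)^{-1}X$, we obtain
$$y=Fs+O(\eta),\qquad X=F+O(\eta),\qquad S=FF^T+O(\eta).$$
Hence $(FF^T-I)F=O(\eta)$. Every singular value of $F$ is therefore either $O(\eta)$ or $1+O(\eta)$.

Suppose one is $O(\eta)$, with unit left and right singular vectors $v$ and $e$. Take $d=v\,e^Ts$. Then $S_d=O(\eta)$ and $\operatorname{Tr}(Y_d\Sigma^{-1}Y_d^T)=1$, while $\mathbb E\,d^T(S+D_\varphi)d=1+O(\eta)$. By (4), $D^2Q[d,d]=-1+O(\eta)$, which contradicts Lemma 3. Thus $y=Us+O(\eta)$ for an orthogonal $U$.

Next rotate the response, setting $y_\omega=e^{\omega\Omega}y$ for a skew-symmetric $\Omega$ with $\|\Omega\|_2\le1$. Only the last term of (15) depends on $\omega$. Lemma 3 gives, at $\omega=0$,
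$$\eta\,\frac{d}{d\omega}\mathbb E\,r_1(y_\omega)=\mathbb E\,(\Omega y)^T\nabla Q=O(\eta^2),$$
$$\eta\,\frac{d^2}{d\omega^2}\mathbb E\,r_1(y_\omega)=D^2Q[\Omega y,\Omega y]+\mathbb E\,(\Omega^2y)^T\nabla Q\ge-C\eta^2.$$
Replacing $r_1$ by the quartic in (14), and then $y$ by $Us$, changes each derivative by $O(\eta)$. By (16), Lemma 5 applies with $\zeta=C\eta$. Hence $y=Ps+O(\eta^{1/3})$.

The two middle terms of (15) are $O(\eta^2)$, and $r_1(Ps)=r_1(s)$. Therefore $Q(y)\le Q(s)+C\eta^{4/3}$. Lemma 2(c) gives (a).

(b) At $z_P$, equation (1) reads $2y+\eta\nabla r_1(y)=2Ps$. So $y=Ps+O(\eta)$ and $g=O(\eta)$. By (15) and Lemma 2(c), $\Phi(z_P)\le\Phi_*+C\eta^2$, and hence $z_P\in\mathcal G$.

Now let $z\in\mathcal G$. Lemma 2(c) gives $\|z\|\le C$ and
$$\tfrac14\|S-I\|^2+\mathbb E\|y-Xs\|^2+\|g\|^2/C+\eta\,\mathbb E\big[r_1(y)-r_1(s)\big]\le C\eta^{5/4}.\tag{25}$$
The fourth term is $O(\eta)$, so each of the first three is $O(\eta)$. We have $S=XX^T+\mathbb E(y-Xs)(y-Xs)^T$, so $X=U+O(\sqrt\eta)$ for an orthogonal $U$. Using $g=((X-V)A^T,\alpha(S-M))$, we obtain
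$$V=U+O(\sqrt\eta),\qquad M=I+O(\sqrt\eta),\qquad \mathbb E\|y-Us\|\le C\sqrt\eta.$$
Dropping the first three terms of (25) and using (14) and (16) gives
$$\gamma\sum_j\big(1-\max_iU_{ij}^2\big)\le\Gamma(I)-\Gamma(U)\le C\eta^{1/4}.$$
Each column of $U$ is thus within $C\eta^{1/8}$ of a signed coordinate vector. By orthogonality the coordinates are distinct, which proves (b). ∎

## Appendix G: Proof of Lemma 7

Since $\varphi$ is odd, the map $(W,M)\mapsto(PW,PMP^T)$ sends $y$ to $Py$. It preserves $\Phi$, $\|g\|$ and distances. It suffices to treat $P=I$.

The Jacobian of $g$ is nearly singular along rotations, so we append a third residual. Let
$$\Lambda=\mathbb E\big[\nabla r_1(y)\,y^T-y\,\nabla r_1(y)^T\big],\qquad \mathcal R(z)=(X-V,\ S-M,\ \Lambda).$$
Multiplying (1) by $y^T$ and averaging gives $(M+I)S+\eta\,\mathbb E\nabla r_1(y)y^T=2VX^T$. Subtracting the transpose gives
$$\eta\Lambda=Z-Z^T,\qquad Z=2(V-X)X^T-(M-S)S.$$
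Consequently,
$$\|\mathcal R(z)\|\le C\|g(z)\|/\eta.\tag{26}$$

Let $\mathcal R_0$ be the same map with $y$ replaced by $Fs$, where $F=2(M+I)^{-1}V$, and with $r_1$ replaced by the quartic in (14). By independence, $\mathcal R_0(z_I)=0$. At $z_I$ we have $\Delta_F=\Delta_V-\Delta_M/2$. The three components of $D\mathcal R_0(z_I)[\Delta]$ are
$$-\Delta_M/2,\qquad \Delta_F+\Delta_F^T-\Delta_M,\qquad \big(\gamma_j\Delta_{F,ij}-\gamma_i\Delta_{F,ji}\big)_{ij}.$$
For the third, note that when $i\ne j$ the derivative of $\mathbb E\,y_i^3y_j$ is $3\Delta_{F,ij}+(\kappa_i+3)\Delta_{F,ji}$.

The first component determines $\Delta_M$. The second then determines $\Delta_{F,ij}+\Delta_{F,ji}$, and the third determines $(\gamma_i+\gamma_j)\Delta_{F,ij}$. Hence $\|D\mathcal R_0(z_I)[\Delta]\|\ge|\Delta|/C$.

By (14) and (20), $D\mathcal R(z)=D\mathcal R_0(z_I)+O(\eta+|z-z_I|)$ for $|z-z_I|\le1/2$. Integrating along segments in a ball of radius $\varrho=1/C$ gives
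$$|z-z'|\le C\,\|\mathcal R(z)-\mathcal R(z')\|.\tag{27}$$

By Lemma 2(c), $\Phi$ attains its minimum. A minimizer is a zero of $g$, since otherwise a small step along $g$ would keep $M\succeq0$ and lower $\Phi$. By Lemma 6(b) and the symmetry above, some minimizer $z_I^\star$ lies in the ball. By (26), $\mathcal R(z_I^\star)=0$.

Now (26) and (27) give (17), and with it uniqueness. Since $\mathcal R(z_I)=O(\eta)$, (27) also gives $|z_I^\star-z_I|\le C\eta$.

Finally, suppose the sources are symmetric, and let $D$ be diagonal with entries $\pm1$. The state with coordinates $(DV_I^\star D,DM_I^\star D)$ has response $s\mapsto Dy(Ds)$. Since $Ds$ has the law of $s$, its correlations are $DXD$ and $DSD$. It is therefore a zero of $g$ in the same ball, so it equals $z_I^\star$. As this holds for every $D$, both $V_I^\star$ and $M_I^\star$ are diagonal. The diagonal of $V_I^\star$ is positive because $V_I^\star=I+O(\eta)$. ∎
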